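# A SHORT PROOF OF THE ERROR AND ABSTENTION BOUNDS FOR VERIFIED PLURALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Querying several language models protects against a compromised one only if their answers are combined safely. Verified Plurality with Abstention (VPA), due to Anonymous (2027), does so with explicit bounds on error and abstention. We give a short, self-contained proof of these bounds, with one lemma in place of five and no couplings. The argument looks for a component holding a majority of the correct outputs, instead of connecting all the honest ones. This gives a slightly sharper bound and covers a case the original proof misses: Byzantine models that force a tie by answering correctly. With a single honest model, that attack refutes the stated abstention bound, and we prove a corrected one. In every other case we recover the original statement with the same constants.

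## 1 INTRODUCTION

A team that asks ten open-weight models for a program may receive ten different texts, several of them correct and a few planted by an attacker. To choose among them, it must recognise equivalent programs, test them, and tolerate *Byzantine* participants, whose outputs are arbitrary (Lamport et al., 1982).

Dhasade et al. (2026) analyse robust aggregation for classifiers, and Karge (2026) proves jury theorems in which individual voters may abstain. For generated outputs, Anonymous (2027), henceforth *the source*, introduces VPA and bounds its error and abstention in its Theorem 2.8. We know of no other proof of that theorem.

The source's proof has five lemmas. It compares the number of correct honest outputs with a binomial variable, compares their graph with an Erdős–Rényi graph, and maximises a disconnection bound over the possible sizes of that graph. It then treats the honest component as the only correct one. This last step can fail, because Byzantine models may give correct answers that form a second component of the same size.

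We instead count correct outputs without asking who produced them. A component containing more than half of them cannot be tied by another correct component. To find one, it suffices either to connect one set of a fixed size or, when correct outputs are plentiful, to follow a greedy path.

This note contributes the following:

- A proof of both bounds from the union bound and Markov's inequality, using no result of the source.
- A bound on error and abstention together, in which one term replaces the maximum over graph sizes.
- A treatment of ties between correct components, with a counterexample and a correction for the case of one honest model.

## 2 PROPOSED APPROACH

### 2.1 Problem Statement

The model is that of the source. On an instance $x$, $n$ models return outputs $Y_1,\dots,Y_n$ in a space $\mathcal Y$ with an equivalence relation $\approx$. An output is *correct* if it lies in the class $[Y^\star]$ determined by $x$, and *wrong* otherwise. A fixed unknown set of $f$ models is Byzantine, and may choose its outputs after seeing the others. The remaining set $\mathcal H$ of $h=n-f$ models is honest.

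**Definition 2.1 (Equivalence Oracle).** A randomised test $\mathrm E$ on pairs of outputs is *sound* if it accepts only equivalent pairs. It has *completeness* $c$ if it accepts each equivalent pair with probability at least $c$.

**Definition 2.2 (Verifier).** A verifier $\mathrm V$ is a randomised test that accepts any given wrong output with probability at most $\alpha$, and rejects any given correct output with probability at most $\beta$.

### 2.2 Verified Plurality with Abstention

Given an integer threshold $\tau\ge1$, VPA proceeds in three steps.

1. Form the graph $G_E$ on $\{1,\dots,n\}$ whose edges are the pairs accepted by $\mathrm E$.
2. Run $\mathrm V$ on one representative of each connected component. Retain the accepted components of size at least $\tau$.
3. If there is a unique largest retained component, return its representative. Otherwise abstain.

Let $\delta_{\mathcal E}$ be the probability of returning a wrong output, and $\delta_\perp$ the probability of abstaining.

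### 2.3 Theoretical Analysis

We recall the source's hypotheses and then state the result.

**Assumption 2.3 (Independence and Competence).** Given $x$, the honest outputs are independent, and each is correct with probability at least $p\in(0,1]$. We write $u=1-p$.

**Assumption 2.4 (Coincidence).** For nonempty $S\subseteq\mathcal H$, let $F_S$ be the event that all outputs in $S$ are wrong. Let $C_S\subseteq F_S$ be the event that they lie in one wrong class. For some $\gamma\in[0,1]$, we have $\mathbb P(C_S)\le\gamma^{|S|-1}\,\mathbb P(F_S)$ for all such $S$.

**Assumption 2.5 (Sound Equivalence).** $\mathrm E$ is sound. Given $x$ and the outputs, it accepts equivalent pairs independently, each with probability at least $c$.

**Assumption 2.6 (Trusted Verifier).** The randomness of $\mathrm V$ is independent of everything that precedes verification, so Definition 2.2 applies conditionally to each representative.

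*Remark 2.7.* Assumptions 2.5 and 2.6 spell out the conditioning used in the source's proofs. The source also assumes that verdicts on different classes are independent, which we do not need.

For $1\le t\le m$ and $k\ge1$, define as in the source

$$\mathcal E_m(t)=\Big\lfloor\frac ft\Big\rfloor+\binom{h}{m-t+1}u^{m-t+1}\gamma^{m-t},\qquad \varphi(k,c)=\sum_{i=1}^{\lfloor k/2\rfloor}\binom ki(1-c)^{i(k-i)},$$

and let $\Phi(k_0)=\max_{k_0\le j\le h}\varphi(j,c)$.

**Theorem 2.8 (Error and Abstention).** *Under Assumptions 2.3–2.6, every $t\in\{1,\dots,\tau\}$ satisfies*

$$\delta_{\mathcal E}\le\alpha\,\mathcal E_\tau(t).\tag{1}$$

*Let $\delta\in(0,1)$ be such that $k_0:=\lceil(1-\delta)ph\rceil\ge\tau$. Let $t'\in\{1,\dots,k_0\}$ and $k=\max(k_0,2)$. Then*

$$\delta_{\mathcal E}+\delta_\perp\le e^{-\delta^2ph/2}+\varphi(k,c)+\beta+\alpha\,\mathcal E_{k_0}(t').\tag{2}$$

*In particular, if $h\ge2$,*

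$$\delta_\perp\le e^{-\delta^2ph/2}+\Phi(k_0)+\beta+\alpha\,\mathcal E_{k_0}(t').\tag{3}$$

Inequalities (1) and (3) are the two claims of the source's Theorem 2.8. The source states (3) for $h=1$ as well, where it is false (Section 3.2). The proof is in Appendix 6.1, and its one lemma is in Appendix 6.2.

## 3 TIES BETWEEN CORRECT COMPONENTS

In both examples below, $p=1$ and $\alpha=\beta=0$. All models, including the Byzantine ones, return distinct correct outputs. Each pair is linked independently with probability exactly $c$. All of the source's assumptions hold.

### 3.1 Two Honest Models

Take $h=f=\tau=k_0=2$ and $0<c<1$. With probability $c^2(1-c)^4$, the only edges are the honest pair and the Byzantine pair. The honest outputs then form one accepted component of size $k_0$, and there is no wrong component. The source's good event therefore holds, yet VPA abstains on the tie. A proof of (3) must account for correct Byzantine outputs.

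### 3.2 One Honest Model

Take $h=f=\tau=1$, $c=0.1$ and $\delta=0.9$. Then $k_0=1$ and $\Phi(1)=0$, so the right side of (3) is $e^{-0.405}<0.67$. But the two outputs are unlinked, and hence tied, with probability $0.9$.

So (3) fails for $h=1$. Inequality (2) corrects it by replacing $\Phi(1)$ with $\varphi(2,c)=2(1-c)$.

## 4 DISCUSSION

**What is simpler.** All estimates are made in the given probability space, so both couplings disappear. Cuts are counted on one set of $k$ vertices, so no maximum over sizes arises. The only added step is the greedy path, and (3) needs it only in a case that the source's proof does not cover (Remark 6.2).

**What is borrowed.** The four-term form of the bound comes from the source, as does the split of wrong components by their number of Byzantine members. The exponential moment is the method of Chernoff (1952). Bounding disconnection through empty cuts is classical (Erdős & Rényi, 1959; Gilbert, 1959), and the source uses it too. The greedy path is folklore. It is the initial descent of the depth-first search with which Krivelevich & Sudakov (2013) find long paths in random graphs. Our contribution is the reduction to a majority component, together with the observation that $\varphi(k,c)$ bounds its absence on any number $N\ge k$ of vertices.

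**Limitations.** We keep the source's idealisations. In particular, the oracle is perfectly sound, and its completeness applies to all equivalent pairs, including those chosen by the adversary.

## 5 CONCLUSION

VPA answers correctly when a large component holds most of the correct outputs, the verifier accepts it, and no large wrong component is accepted. Bounding the failure of these three conditions proves the source's theorem for at least two honest models, and a corrected form for one.

## 6 APPENDIX

### 6.1 Theoretical Analysis

*Proof of Theorem 2.8.* By soundness and transitivity, the outputs in a component are all equivalent. Each component is therefore either correct or wrong.

**Wrong components.** Let $W_m$ be the event that $\mathrm V$ accepts a wrong component of size at least $m$. Fix $1\le t\le m$ and put $r=m-t+1$. At most $\lfloor f/t\rfloor$ components have $t$ or more Byzantine members. Every other wrong component of size at least $m$ contains an $r$-set $S\subseteq\mathcal H$ for which $C_S$ holds, and different components give different sets.

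Assumptions 2.3 and 2.4 give $\mathbb P(C_S)\le u^r\gamma^{r-1}$. Each wrong component is accepted with conditional probability at most $\alpha$, so

$$\mathbb P(W_m)\le\alpha\Big(\Big\lfloor\frac ft\Big\rfloor+\sum_{S\subseteq\mathcal H,\ |S|=r}\mathbb P(C_S)\Big)\le\alpha\,\mathcal E_m(t).\tag{4}$$

An error implies $W_\tau$, which proves (1).

**Finding a leader.** Let $N$ be the number of correct outputs among all $n$ models. Call a correct component a *leader* if it has at least $k_0$ members and more than $N/2$ members.

For each honest $i$, the inequality $1-e^{-\delta}\ge\delta-\delta^2/2$ gives

$$\mathbb E\big[e^{-\delta\mathbb 1\{Y_i\text{ correct}\}}\mid x\big]\le1-p(1-e^{-\delta})\le e^{-p(\delta-\delta^2/2)}.$$

These $h$ indicators are independent given $x$, and their sum is at most $N$. Since $N$ is an integer, $N<k_0$ means $N<(1-\delta)ph$. Markov's inequality now yields

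$$\mathbb P(N<k_0)\le e^{\delta(1-\delta)ph}\,\mathbb E\big[e^{-\delta N}\big]\le e^{\delta(1-\delta)ph-(\delta-\delta^2/2)ph}=e^{-\delta^2ph/2}.\tag{5}$$

Now fix $x$ and outputs with $N\ge k_0$. If $N=1$, the sole correct output is a leader. Otherwise $N\ge k$, and Lemma 6.1, applied to the graph on the correct outputs, gives a leader except with probability at most $\varphi(k,c)$.

**The leader wins.** There is at most one leader, and it is determined before verification. So the probability that a leader exists and is rejected is at most $\beta$.

Suppose a leader is accepted and $W_{k_0}$ does not occur. The leader is retained, because $k_0\ge\tau$. It is larger than every other correct component, because it has more than $N/2$ members. It is larger than every accepted wrong component, because those have fewer than $k_0$ members. Hence VPA returns a correct output.

Adding (5), $\varphi(k,c)$, $\beta$, and (4) with $(m,t)=(k_0,t')$ proves (2). If $h\ge2$, then $k_0\le k\le h$, so $\varphi(k,c)\le\Phi(k_0)$ and (3) follows. □

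### 6.2 Proof of the Supporting Lemma

**Lemma 6.1 (Majority Component).** *Let $N\ge k\ge2$. Join pairs of $N$ vertices independently, each with probability at least $c$. With probability at least $1-\varphi(k,c)$, some component has at least $k$ vertices and more than $N/2$ vertices.*

*Proof.* Put $q=1-c$.

*Case 1: $N<2k$.* Fix any $k$ vertices. It suffices that they induce a connected graph. If they do not, then for some $1\le i\le k/2$, some $i$ of them have no edge to the other $k-i$. This has probability at most $\sum_i\binom ki q^{i(k-i)}=\varphi(k,c)$.

*Case 2: $N\ge2k$.* We may assume $c\ge1/k$, since otherwise $\varphi(k,c)\ge kq^{k-1}\ge k(1-(k-1)c)\ge1$.

Start at vertex 1 and repeatedly move to the lowest-numbered unvisited neighbour. Step $i$ examines the $N-i$ pairs joining the current vertex to the unvisited ones. None of these pairs has been examined before, so the path gets stuck at step $i$ with probability at most $q^{N-i}$.

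If the first $\lfloor N/2\rfloor$ steps succeed, the path has more than $N/2\ge k$ vertices, as required. Each of these steps has $N-i\ge k$, so the probability of failure is at most

$$\sum_{j\ge k}q^j=\frac{q^k}{c}\le kq^{k-1}\le\varphi(k,c).\qquad\square$$

*Remark 6.2 (When the path is unnecessary).* Suppose that $f<n/2$, or that Byzantine outputs are never correct, as the source's proof tacitly supposes. Then $N<2h$ always. For $N\ge k_0$, the argument of Case 1 on $\min(N,h)$ vertices gives a leader except with probability at most $\Phi(k_0)$. In these settings, (3) follows without Case 2 and holds for $h=1$ too.
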